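# Strong Optimal Controls in Free Convection of a Radiating Fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control of wall reflection is studied for the steady $P_1$ model of complex heat transfer coupled with the Navier–Stokes–Boussinesq equations. The cavity is closed and smooth, and its wall temperature is smooth and positive. At any fixed Reynolds number, for a generic body force and sufficiently strong radiation, every admissible temperature field is shown to lie pointwise above one of finitely many fields produced by a single feedback law. A strong minimizing control, i.e. one that minimizes all monotone functionals at once, exists exactly when these fields coincide. At small Reynolds numbers, strong optimal controls exist while a radiative Rayleigh number stays below a constant, uniformly in the conductivity at a fixed Biot number. In every cavity, this bound is sharp up to a constant factor. For unsteady creeping flows with a regular reference state, dominant radiation yields a comparison principle that is false without radiation.

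**Keywords:** Complex heat transfer, free convection, Navier–Stokes equations, strong optimal controls, comparison principle.

## 1 Introduction

In hot melts and gases, heat is carried by radiation, by conduction, and by a flow that the temperature itself drives. The radiation is often described by the $P_1$ (diffusion) approximation [1], and the reflectivity of the walls is a natural control.

For a prescribed flow, the steady model is uniquely solvable [2], and controls maximizing the energy outflow obey a bang-bang principle [3]. Chebotarev, Kovtanyuk, Botkin, and Hoffmann [4] found that one control minimizes the temperature and the radiation intensity at all points simultaneously. They called such controls strong optimal and asked which other problems have them. A time-dependent version is given in [5]. These results rest on the order-preserving character of the equations when the velocity is given, as does the $L^1$ comparison argument in [6].

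Buoyancy removes this structure: warming one part of the fluid creates a current that cools another part. The solvability of the coupled model is studied in [7, 8]. Control theory for the Boussinesq equations treats one objective functional at a time (see e.g. [9]). To the author's knowledge, neither pointwise optimal controls nor a comparison principle have been obtained for the coupled system.

The present work shows that radiation restores the lost order. For a closed smooth cavity with a smooth positive wall temperature and positive Lipschitz control bounds, the following is proved.

1. For all values of the parameters, the feedback law of [4] is necessary for strong optimality (Theorem 2).
2. Fix the viscosity and buoyancy arbitrarily, and let a limiting Navier–Stokes problem be nondegenerate, which is true for a generic body force. If radiation is strong enough, there are finitely many feedback states, and every admissible state lies pointwise above one of them (Theorem 4). This is the main result. It does not require the flow to be slow or unique.
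3. At small Reynolds numbers, strong optimal controls exist if buoyancy is small compared with the *sum* of conduction and radiation (Theorem 5). The classical Rayleigh number may be arbitrarily large. In every cavity, the condition on buoyancy is sharp up to a constant factor (Theorem 6).
4. For unsteady creeping flows with a regular reference state, a comparison principle holds if radiation dominates buoyancy, and it fails in the opposite regime (Theorem 7).

The mechanism is that extra heat at one point irradiates the whole cavity, and this positive effect can outweigh the sign-changing effect of the induced flow. The general idea of dominating a noncooperative coupling by Green function estimates is taken from the work of Mitidieri and Sweers [10]. The stabilizing influence of radiation on convection goes back to Goody [11], and the generic finiteness of steady flows is due to Foias and Temam [12].

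## 2 Problem setting

The normalized model in a bounded domain $\Omega\subset\mathbb R^3$ reads

$$-a\Delta\theta+\mathbf v\cdot\nabla\theta+b\kappa(\theta^4-\varphi)=0,\tag{1}$$

$$-\alpha\Delta\varphi+\kappa(\varphi-\theta^4)=0,\tag{2}$$

$$-\Delta\mathbf v+\lambda(\mathbf v\cdot\nabla)\mathbf v+\nabla p=\gamma\theta\mathbf e+\mathbf f,\qquad \operatorname{div}\mathbf v=0 .\tag{3}$$

On $\Gamma=\partial\Omega$, with outward normal $\mathbf n$, the conditions are

$$\partial_n\theta+h(\theta-\theta_b)=0,\qquad \alpha\partial_n\varphi+u(\varphi-\theta_b^4)=0,\qquad \mathbf v=0.\tag{4}$$

The unknowns are the temperature $\theta$, the mean radiation intensity $\varphi$, the velocity $\mathbf v$, and the pressure $p$. The constants $a$ and $b$ measure conduction and radiation, $\alpha$ is the radiative diffusion coefficient, $\kappa$ the absorption coefficient, and $h$ the Biot number ($h=\beta/a$ in the notation of [4]).

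Equation (3) has been divided by the kinematic viscosity, so that $\lambda$ is its reciprocal. The value $\lambda=0$ describes creeping flows. Further, $\mathbf e=(0,0,1)$, $\gamma$ is the buoyancy coefficient, and $\mathbf f$ is a given body force. If $T_{\max}$ is the reference temperature, then $b$ is proportional to $T_{\max}^3$ and $\gamma$ to $T_{\max}$.

The control $u$ describes the reflection at the wall and ranges over
$$U_{ad}=\{u\in L^\infty(\Gamma):u_1\le u\le u_2\}.$$

## 3 Problem formalization

The following conditions are assumed throughout.

(i) $\Omega$ is connected, $\Gamma\in C^\infty$; $\;a,b,\alpha,\kappa,h>0$; $\;\gamma,\lambda\ge0$; $\;\mathbf f\in L^4(\Omega)$.

(ii) $u_1,u_2$ are Lipschitz, and $0<u_0\le u_1\le u_2\le\bar u$ with constants $u_0,\bar u$.

(iii) $\theta_b\in C^\infty(\Gamma)$ and $0<m\le\theta_b\le1$ with a constant $m$.

Put $\omega=\|1-\theta_b\|_{C^3(\Gamma)}$. The letters $c,C$ denote positive *structural* constants. They depend only on $\Omega,\alpha,\kappa,h,m,u_0,\bar u$ and the Lipschitz constants of $u_1,u_2$. In particular, they are independent of $a,b,\gamma,\lambda,\mathbf f,\omega$.

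The norm of $L^p(\Omega)$ is written $\|\cdot\|_p$, the scalar product of $L^2(\Omega)$ is $(\cdot,\cdot)$, and $s^\pm=\max(\pm s,0)$. Let $\mathbf V=\{\mathbf v\in H_0^1(\Omega)^3:\operatorname{div}\mathbf v=0\}$. Fix $d\in C^\infty(\overline\Omega)$ that equals the distance to $\Gamma$ near $\Gamma$.

**Definition 1.** An *admissible state* is a weak solution $\{\theta,\varphi,\mathbf v\}\in(H^1\cap L^\infty)^2\times\mathbf V$, $\theta\ge0$, of (1)–(4) with some $u\in U_{ad}$. A control is *strong minimizing* if it has a state $\{\hat\theta,\hat\varphi,\hat{\mathbf v}\}$ such that $\hat\theta\le\theta$ and $\hat\varphi\le\varphi$ in $\Omega$ for all admissible states.

Such a control minimizes every *monotone* functional $J(\theta,\varphi)$, i.e. every functional that is nondecreasing with respect to the pointwise order.

**Definition 2.** Let $H(s)=u_2s^+-u_1s^-=\max_{u_1\le u\le u_2}us$. A *feedback state* is an admissible state whose control obeys the law

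$$u(\varphi-\theta_b^4)=H(\varphi-\theta_b^4)\quad\text{a.e. on }\Gamma.\tag{5}$$

Thus $u=u_2$ where $\varphi>\theta_b^4$, and $u=u_1$ where $\varphi<\theta_b^4$. Only minimization is discussed below. For maximization, one exchanges $u_1$ and $u_2$ in $H$ and reverses the signs of the differences of states.

Two known results will be used.

**Theorem 1** (see [2] and [4, Theorems 1 and 5, Section 5]). *Let $\mathbf v\in\mathbf V$ be given. For each $u\in U_{ad}$, the problem (1), (2), (4) has a unique weak solution with $\theta\ge0$, and $0\le\theta,\varphi\le1$. For some $u\in U_{ad}$, this solution satisfies (5).*

**Proposition 1** (see [12, 13]). *Let $\mathbb P$ be the Helmholtz projection, let $\mathcal N(\mathbf v)=\mathbb P(-\Delta\mathbf v+\lambda(\mathbf v\cdot\nabla)\mathbf v)$, and let $p\in\{2,4\}$.*

*(a) For $\mathbf g\in L^p$, the equation $\mathcal N(\mathbf v)=\mathbb P\mathbf g$ has weak solutions in $\mathbf V$. They are bounded in $W^{2,p}$ in terms of $\Omega,\lambda,\|\mathbf g\|_p$. The map $\mathcal N:W^{2,p}\cap\mathbf V\to\mathbb PL^p$ is smooth, proper, and Fredholm of index zero. Hence, by the Sard–Smale theorem, its regular values form an open dense set.*

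*(b) If $\lambda\|\mathbf g\|_4\le c$, the solution is unique and $\|\mathbf v\|_{W^{2,4}}\le C\|\mathbf g\|_4$. For two such forces, $\|\mathbf v-\mathbf v'\|_{H^2}\le C\|\mathbf g-\mathbf g'\|_2$.*

Recall that $H^2\subset L^\infty$ and $W^{2,4}\subset C^{1,1/4}$.

## 4 Conditions of optimality

Denote by $\psi=K_uF+P_ur$ the weak solution of
$$-\alpha\Delta\psi+\kappa\psi=F\ \text{ in }\Omega,\qquad \alpha\partial_n\psi+u\psi=r\ \text{ on }\Gamma .$$
The operators $K_u$ and $P_u$ preserve positivity, $K_u$ is symmetric, and $K_{\bar u}F\le K_uF\le K_{u_0}F$ for $F\ge0$. Put
$$\mathcal IF(x)=\int_\Omega \frac{F(y)}{|x-y|}\,dy.$$

**Lemma 1.** *There is a structural constant $q<1$ such that, for all $u\in U_{ad}$:*

*(a) $\kappa K_u1\le q$, and the norms of $K_u:L^1\to L^2$ and $K_u:L^2\to L^\infty$ are at most $C$;*

*(b) $K_uF\ge c\,\mathcal IF$ for bounded $F\ge0$;*

*(c) if $F,r\ge0$ are bounded and $\psi=K_uF+P_ur$, then $\inf\psi\ge c\|\psi\|_2$.*

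*Proof.* (a) The function $1-\kappa K_{u_0}1=P_{u_0}u_0$ is positive on $\overline\Omega$ by the strong maximum principle and Hopf's lemma. The operator $K_{u_0}$ maps $L^2$ into $H^2\subset L^\infty$. The $L^1\to L^2$ bound follows by symmetry.

(b) It suffices to consider $K=K_{\bar u}$. Put $s=|x-y|$ and $E=s^{-1}e^{-\sqrt s}$. Then, for $x,y\in\Omega$,
$$\Delta_xE=-4\pi\delta_y+\tfrac14(s^{-1}+s^{-3/2})E,\qquad 0\le-E'(s)\le CE/s .$$
The exterior ball condition gives $(y-x)\cdot\mathbf n(x)\le Cs^2$ for $x\in\Gamma$, whence $\partial_nE\le CE$. For a large structural $L$, the function $W=e^{Ld(x)}E$ therefore satisfies $\alpha\partial_nW+\bar uW\le0$ on $\Gamma$ and
$$(-\alpha\Delta_x+\kappa)W\le C\delta_y+\left(Cs^{-1}-\tfrac\alpha4s^{-3/2}\right)W\le C\delta_y+C .$$
Integration against $F(y)$ and the maximum principle yield
$$\mathcal IF\le C_1(KF+\|F\|_1).\tag{6}$$

Cover $\overline\Omega$ by finitely many balls $B_j$ of diameter $1/(2C_1)$ centered in $\Omega$. If $F$ vanishes outside $B_j$, then (6) gives $KF\ge\|F\|_1$ in $B_j\cap\Omega$. The function $\eta_j=\kappa K1_{B_j}$ satisfies $0<\eta_j\le1$ on $\overline\Omega$. Thus $KF-\|F\|_1\eta_j$ is nonnegative in $B_j\cap\Omega$, and the right-hand side of its equation vanishes elsewhere. Testing with its negative part gives $KF\ge\|F\|_1\eta_j$ in $\Omega$. By linearity, $KF\ge c\|F\|_1$ for all bounded $F\ge0$. Together with (6), this proves (b).

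(c) Put $\mu=\int_\Omega F+\int_\Gamma r$. For bounded $g\ge0$,
$$(\psi,g)=\int_\Omega FK_ug+\int_\Gamma rK_ug.$$
By (a) and (b), this quantity lies between $c\mu\|g\|_1$ and $C\mu\|g\|_2$. Hence $\psi\ge c\mu$ and $\|\psi\|_2\le C\mu$. ∎

Next, let $\mathbf v\in\mathbf V$, $u\in U_{ad}$, and $m^3\le k(x)\le4$. Consider the linear problem

$$\begin{gathered}\mathcal Lz:=-a\Delta z+\mathbf v\cdot\nabla z+b\kappa kz=b\kappa\psi+F,\qquad \partial_nz+hz=0,\\ \psi=\kappa K_u(kz)+P_ur,\end{gathered}\tag{7}$$

where $F\in L^{3/2}(\Omega)$ and $r\in L^\infty(\Gamma)$.

**Lemma 2.** *(a) The problem (7) has a unique solution $z\in H^1$. If $F,r\ge0$, then $z\ge0$. If $r=0$, then $\|z\|_1\le C\|F\|_1/b$.*

*(b) There is a structural $c_0\in(0,1)$ such that, if $\|\mathbf v\|_\infty\le c_0(a+b)$, then*

$$\|z\|_\infty\le \frac{C\|F\|_\infty}{a+b}\qquad\text{for } r=0,\tag{8}$$

$$\inf_\Omega z\ge c\|z\|_2-\frac{C\|F\|_\infty}{a+b}\qquad\text{for } r\ge0.\tag{9}$$

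*Proof.* (a) The convective term is skew-symmetric. Hence $\mathcal L$, with the Robin condition, has a positivity-preserving inverse $G$. Testing with $1$ gives $b\kappa\int kGg\le\int g$ for $g\ge0$. The problem (7) is equivalent to
$$z=GF+b\kappa GP_ur+\Pi z,\qquad \Pi z:=b\kappa^2GK_u(kz).$$
The operator $\Pi$ preserves positivity, and Lemma 1(a) gives
$$\int k|\Pi z|\le q\int k|z|.\tag{10}$$
The Neumann series proves (a). For $r=0$, it gives $\|z\|_1\le C\|GF\|_1$.

(b) Let $-\Delta\xi=1$ and $\partial_n\xi+h\xi=0$. Then $\xi>0$ on $\overline\Omega$. If $c_0$ is small,
$$c(a+b)\le\mathcal L\xi=a+\mathbf v\cdot\nabla\xi+b\kappa k\xi\le C(a+b),$$
and the same holds for the adjoint of $\mathcal L$. Therefore
$$G1\ge\frac c{a+b},\qquad \|G\|_{L^p\to L^p}\le\frac C{a+b},\quad 1\le p\le\infty .$$
Consequently, the norms of $\Pi:L^1\to L^2$ and $\Pi:L^2\to L^\infty$ are at most $C$. If $r=0$, the identity $z=GF+\Pi GF+\Pi^2z$ gives (8).

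If $F=0$ and $r\ge0$, then $z$ is bounded and nonnegative, and $z=b\kappa G\psi$. By Lemma 1(c),
$$\inf z\ge \frac{cb}{a+b}\inf\psi\ge\frac{cb}{a+b}\|\psi\|_2\ge c\|z\|_2 .$$
Splitting a general solution into these two parts proves (9). ∎

Let $\mu=\min\theta_b$. For a solution from Theorem 1, the function $z=\theta-\mu$ satisfies $z\ge\Pi z$ with $k=(\theta+\mu)(\theta^2+\mu^2)$. Hence $z^-\le\Pi z^-$, and (10) gives $z\ge0$. All temperatures therefore belong to
$$\mathcal T=\{\theta\in L^2(\Omega):\min\theta_b\le\theta\le1\},$$
and $0\le1-\theta\le\omega$, $\;0\le1-\varphi\le4\omega$.

Now let $\{\theta,\varphi\}$ solve (1), (2), (4) with $\mathbf v$ and $u$. Let $\{\hat\theta,\hat\varphi\}$ solve them with $\hat{\mathbf v}$ and the law (5). Then $z=\theta-\hat\theta$ and $\psi=\varphi-\hat\varphi$ satisfy (7) with

$$\begin{gathered}k=(\theta+\hat\theta)(\theta^2+\hat\theta^2),\qquad F=-(\mathbf v-\hat{\mathbf v})\cdot\nabla\hat\theta,\\ r=H(\hat\varphi-\theta_b^4)-u(\hat\varphi-\theta_b^4)\ge0 .\end{gathered}\tag{11}$$

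If both pairs obey (5), one may instead take $r=0$ and replace $u$ by a difference quotient of $H$, which belongs to $U_{ad}$. By Lemma 2(a), the pair obeying (5) is thus uniquely determined by the velocity. Denote it by $\{\Theta(\mathbf v),\Phi(\mathbf v)\}$.

**Theorem 2.** *For all values of the parameters, feedback states exist. If the temperature of an admissible state nowhere exceeds that of a feedback state, then the two states have the same $\theta$ and $\varphi$, and both obey (5).*

*Consequently, a strong minimizing control, if it exists, obeys (5). In that case, all its states and all feedback states have the same $\theta$ and $\varphi$.*

*Proof.* For $\mathbf v\in\mathbf V$, let $\mathbf w\in\mathbf V$ solve
$$-\Delta\mathbf w+\lambda(\mathbf v\cdot\nabla)\mathbf w+\nabla p=\gamma\Theta(\mathbf v)\mathbf e+\mathbf f.$$
By the energy identity, $\mathbf w$ lies in a fixed closed ball of $\mathbf V$. This ball is convex and compact in $L^4$. Lemma 2(a) gives
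$$\|\Theta(\mathbf v')-\Theta(\mathbf v)\|_1\le Cb^{-1}\|\mathbf v'-\mathbf v\|_2\|\nabla\Theta(\mathbf v)\|_2 .$$
Since the temperatures are bounded, $\Theta$ is continuous into $L^2$. Moreover,
$$\|\nabla(\mathbf w'-\mathbf w)\|_2\le C\gamma\|\Theta(\mathbf v')-\Theta(\mathbf v)\|_2+\lambda\|\mathbf v'-\mathbf v\|_4\|\mathbf w\|_4 .$$
Thus $\mathbf v\mapsto\mathbf w$ is continuous in $L^4$, and Schauder's theorem yields a feedback state.

The function $F$ in (11) has zero mean. Testing (7) with $1$ gives
$$ah\int_\Gamma z+b\kappa\int_\Omega(1-\kappa K_u1)\,kz=b\kappa\int_\Omega P_ur\ \ge0.\tag{12}$$
If $z\le0$, this forces $z=0$ and $r=0$, and then $\psi=0$. This proves the second assertion, which applies to a strong optimal state and any feedback state. Finally, compare another state of a strong minimizing control with the optimal one. Then $r=0$ and $z\ge0$, so that (12) gives $z=0$ and $\psi=0$. ∎

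The existence proof does not use the Lipschitz continuity of $u_1,u_2$. Taking $u_1=u_2=u$ shows that every admissible control has a state.

The next estimate is proved by Bernstein's method. It is essential that it does not deteriorate as $a/b\to0$.

**Lemma 3.** *If $c_0$ is small enough, $\mathbf v\in\mathbf V\cap W^{2,4}$, and $\|\mathbf v\|_{C^1}\le c_0(a+b)$, then*
$$\|1-\Phi(\mathbf v)\|_{W^{2,4}}+\|\nabla\Theta(\mathbf v)\|_\infty\le C\omega .$$

*Proof.* Write $\theta=\Theta(\mathbf v)$ and $\varphi=\Phi(\mathbf v)$. The function $1-\varphi$ solves a Neumann problem for $-\alpha\Delta+\kappa$ with data bounded by $C\omega$. Hence $\|1-\varphi\|_{W^{1,4}}\le C\omega$. By (ii), the norm of $H(\varphi-\theta_b^4)$ in $W^{3/4,4}(\Gamma)$ is then at most $C\omega$, and the $W^{2,4}$ estimate follows. Elliptic regularity gives $\theta\in C^3(\overline\Omega)$.

Extend $\theta_b$ smoothly to $\overline\Omega$ so that $\partial_n\theta_b=0$ and $\|1-\theta_b\|_{C^3}\le C\omega$. Put
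$$\chi=e^{hd},\qquad \zeta=(\theta-\theta_b)/\chi,\qquad \mathcal M=-a\Delta+(\mathbf v-2ah\nabla d)\cdot\nabla.$$
Then $|\zeta|\le C\omega$, $\partial_n\zeta=0$, and
$$\chi\mathcal M\zeta=-b\kappa(\theta^4-\varphi)+\zeta(a\Delta-\mathbf v\cdot\nabla)\chi+(a\Delta-\mathbf v\cdot\nabla)\theta_b .$$
Observe that $\nabla[\chi^{-1}(\theta^4-\varphi)]=4\theta^3\nabla\zeta+O(\omega)$. With $g=|\nabla\zeta|$ and $V=\|\mathbf v\|_{C^1}\le a+b$, the equation and its gradient give
$$\mathcal M\zeta^2\le-2ag^2+C(a+b)\omega^2,$$
$$\mathcal Mg^2\le-2a|\nabla^2\zeta|^2-8b\kappa m^3g^2+C(a+V)g^2+C(a+b)\omega g .$$
Tangential differentiation of $\partial_n\zeta=0$ gives $\partial_ng^2\le C_2g^2$ on $\Gamma$.

Put $W=e^{Ld}g^2+L'\zeta^2$ with $L=C_2+1$. Then $\partial_nW\le-g^2$. In $\mathcal MW$, the cross term $-2a\nabla e^{Ld}\cdot\nabla g^2$ is absorbed by the Hessian term at the cost of $Cag^2$. Hence
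$$\mathcal MW\le\big(-cb+C_3(a+V)-2L'a\big)g^2+C(a+b)(\omega g+L'\omega^2).$$
Choose $L'=C_3$ and then $c_0$ small. This yields
$$\mathcal MW\le(a+b)(-cg^2+C\omega^2).$$
If $W$ attains its maximum inside $\Omega$, then $\mathcal MW\ge0$ there, so that $g\le C\omega$ at that point. If the maximum is attained on $\Gamma$, then $\partial_nW\ge0$ there, so that $g=0$. In both cases, $\max W\le C\omega^2$. ∎

For two velocities satisfying the assumptions of Lemma 3, (8) gives

$$\|\Theta(\mathbf v)-\Theta(\mathbf v')\|_\infty\le\frac{C\omega}{a+b}\|\mathbf v-\mathbf v'\|_\infty.\tag{13}$$

**Theorem 3.** *There is a structural $c_1>0$ with the following property. Let $\{\hat\theta,\hat\varphi,\hat{\mathbf v}\}$ be a feedback state and $\{\theta,\varphi,\mathbf v\}$ an admissible state. Suppose that both velocities have $C^1$ norms at most $c_0(a+b)$ and that*
$$\omega\|\mathbf v-\hat{\mathbf v}\|_\infty\le c_1(a+b)\|\theta-\hat\theta\|_2.\tag{14}$$
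*Then $\theta-\hat\theta\ge c\|\theta-\hat\theta\|_2$ and $\varphi\ge\hat\varphi$ throughout $\Omega$.*

*Proof.* By (11), Lemma 3, and (14), $\|F\|_\infty\le Cc_1(a+b)\|z\|_2$. For small $c_1$, (9) gives $z\ge c\|z\|_2$. Then $\psi=\kappa K_u(kz)+P_ur\ge0$. ∎

## 5 Existence of optimal controls and an iterative algorithm

Let $\varphi_\infty$ solve
$$\Delta\varphi_\infty=0\ \text{ in }\Omega,\qquad \alpha\partial_n\varphi_\infty+H(\varphi_\infty-\theta_b^4)=0\ \text{ on }\Gamma.\tag{15}$$
This is the Euler equation of a coercive, strictly convex functional, so the solution exists and is unique. By the maximum principle, $\theta_\infty:=\varphi_\infty^{1/4}\in\mathcal T$. Introduce the nondegeneracy condition

(iv) for every solution $\mathbf v\in\mathbf V$ of (3) with $\theta=\theta_\infty$, the linearized equation $\mathcal N'(\mathbf v)\mathbf w=0$ has only the trivial solution in $\mathbf V$.

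The function $\theta_\infty$ does not depend on $\mathbf f$. Hence, by Proposition 1(a), for any $\lambda$ and $\gamma$, condition (iv) holds for an open dense set of forces $\mathbf f\in L^4$. Under (iv), the solutions in question form a finite set $\mathbf v_1,\dots,\mathbf v_N$.

**Theorem 4.** *Let all data except $a$ and $b$ be fixed, and let (i)–(iv) hold. There is $b_0$, depending on these data, such that the following is true whenever $a>0$ and $b\ge b_0(1+a)$.*

*(a) There are exactly $N$ feedback states $\{\hat\theta_j,\hat\varphi_j,\hat{\mathbf v}_j\}$.*

*(b) For every admissible state, there is $j$ such that $\theta\ge\hat\theta_j$ and $\varphi\ge\hat\varphi_j$ in $\Omega$. Hence every monotone functional attains its global minimum at one of these $N$ states.*

*(c) A strong minimizing control exists if and only if $\hat\theta_1=\dots=\hat\theta_N$. In particular, it exists if $N=1$. It does not exist if $(\mathbf v_i-\mathbf v_j)\cdot\nabla\theta_\infty\not\equiv0$ for some $i,j$.*

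*Proof.* Let $\mathcal W$ be the set of all solutions of (3) with $\theta\in\mathcal T$. It is bounded in $W^{2,4}$, so that $\|\mathbf v\|_{C^1}\le V_*$ on $\mathcal W$, with $V_*$ independent of $a,b$. Take $b_0\ge V_*/c_0$. We claim that

$$\sup_{\mathbf v\in\mathcal W}\|\Theta(\mathbf v)-\theta_\infty\|_\infty\to0\qquad\text{as } b/(1+a)\to\infty.\tag{16}$$

Indeed, take any sequence of such parameters and velocities. By Lemma 3, along a subsequence, $\Theta(\mathbf v)\to\theta$ uniformly and $\Phi(\mathbf v)\to\varphi$ in $C^1$. Dividing (1) by $b$ and passing to the limit in distributions gives $\theta^4=\varphi$. By (2) and (5), $\varphi$ then solves (15). Thus $\theta=\theta_\infty$, which proves (16).

Apply the inverse function theorem to $\mathcal N:H^2\cap\mathbf V\to\mathbb PL^2$ at $\mathbf v_1,\dots,\mathbf v_N$, and use properness. This yields numbers $\varepsilon,L>0$, independent of $a,b$, with the following property. For
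$$\theta\in\mathcal B:=\{\theta\in\mathcal T:\|\theta-\theta_\infty\|_2\le\varepsilon\},$$
equation (3) has exactly $N$ solutions $\mathcal V_j(\theta)$, they lie in disjoint neighborhoods of the $\mathbf v_j$, and
$$\|\mathcal V_j(\theta)-\mathcal V_j(\theta')\|_\infty\le L\|\theta-\theta'\|_2,\qquad\theta,\theta'\in\mathcal B.\tag{17}$$

Increase $b_0$ so that $\|\Theta(\mathbf v)-\theta_\infty\|_2\le\varepsilon/2$ on $\mathcal W$ and, by (13) and (17), each map $\Theta\circ\mathcal V_j$ is a contraction of $\mathcal B$ in $L^2$. Its fixed point $\hat\theta_j$ defines a feedback state with $\hat{\mathbf v}_j=\mathcal V_j(\hat\theta_j)$. Conversely, the temperature of any feedback state lies in $\Theta(\mathcal W)\subset\mathcal B$, so the state is one of these. This proves (a).

Let $\{\theta,\varphi,\mathbf v\}$ be admissible. If $\theta\in\mathcal B$, then $\mathbf v=\mathcal V_j(\theta)$ for some $j$, and
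$$\|\mathbf v-\hat{\mathbf v}_j\|_\infty\le L\|\theta-\hat\theta_j\|_2 .$$
If $\theta\notin\mathcal B$, then $\|\theta-\hat\theta_j\|_2\ge\varepsilon/2$ for every $j$, and
$$\|\mathbf v-\hat{\mathbf v}_j\|_\infty\le2V_*\le(4V_*/\varepsilon)\|\theta-\hat\theta_j\|_2 .$$
In both cases, (14) holds as soon as $c_1b_0\ge\omega\max(L,4V_*/\varepsilon)$. Theorem 3 gives (b).

The temperature of a feedback state determines its intensity, because $H$ is increasing. The equivalence in (c) therefore follows from (b) and Theorem 2. If $\hat\theta_i=\hat\theta_j$, then (1) gives $\operatorname{div}((\hat{\mathbf v}_i-\hat{\mathbf v}_j)\hat\theta_i)=0$. If this happens for arbitrarily large $b/(1+a)$, then (16) and (17) give $(\mathbf v_i-\mathbf v_j)\cdot\nabla\theta_\infty=0$. A last increase of $b_0$ completes the proof. ∎

Condition (iv) concerns a single temperature field. The flows produced by competing controls may be degenerate, and their number is not restricted.

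The proof also gives an algorithm. Starting from $\theta^0=\theta_\infty$, compute
$$\mathbf v^n=\mathcal V_j(\theta^n),\qquad\theta^{n+1}=\Theta(\mathbf v^n),\qquad n=0,1,\dots\tag{18}$$
Each step consists of one Navier–Stokes problem and the procedure of [4] for a given velocity. The iterates converge geometrically to $\hat\theta_j$, with ratio $O(1/b)$, and the control is read off from (5). No adjoint equation is needed.

For slow flows, the dependence on the parameters can be identified.

**Theorem 5.** *Let (i)–(iii) hold, and put $A=\gamma\omega+\|\mathbf f\|_4$. There is a structural $c_*>0$ such that, if*
$$\lambda A\le c_*\qquad\text{and}\qquad A\le c_*(a+b),\tag{19}$$
*then the feedback state is unique, and its control is strong minimizing.*

*Proof.* The constant force $\gamma\mathbf e$ is a gradient. The right-hand side of (3) can thus be replaced by $\gamma(\theta-1)\mathbf e+\mathbf f$, whose $L^4$ norm is at most $CA$ for $\theta\in\mathcal T$. By Proposition 1(b), equation (3) has a unique solution $\mathcal V(\theta)$, and
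$$\|\mathcal V(\theta)\|_{C^1}\le CA\le c_0(a+b),\qquad\|\mathcal V(\theta)-\mathcal V(\theta')\|_\infty\le C\gamma\|\theta-\theta'\|_2 .$$
By (13), the map $\Theta\circ\mathcal V$ is a contraction of $\mathcal T$ with ratio $C\gamma\omega/(a+b)\le Cc_*$. Its fixed point gives the only feedback state. For small $c_*$, every admissible state satisfies (14), and Theorem 3 applies. ∎

Up to structural factors, $\lambda A$ is the Reynolds number, $\gamma\omega/a$ the classical Rayleigh number, and $\gamma\omega/(a+b)$ a radiative Rayleigh number. The classical one is not restricted by (19). Since $b$ grows as $T_{\max}^3$ and $\gamma$ only as $T_{\max}$, one obtains the following statement on large data.

**Corollary 1.** *Let $\lambda=0$, and fix the cavity, the material constants, $\mathbf f$, $u_1,u_2$, and the normalized profile $\theta_b$. Then strong optimal controls exist for all sufficiently large $T_{\max}$.*

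## 6 Loss of strong optimality

The second condition in (19) cannot be improved by more than a constant factor, whatever the cavity and the ratio $a/b$.

**Theorem 6.** *Let $\lambda=0$ and $\mathbf f=0$. There is $C^*=C^*(\Omega,\alpha,\kappa,h)$ with the following property. For any $a,b>0$, there exist $\gamma>0$, a smooth $\theta_b$ with $1/2\le\theta_b\le1$, and constants $\alpha h/2\le u_1<u_2\le2\alpha h$ such that $\gamma\omega\le C^*(a+b)$ and no strong minimizing control exists.*

*Proof.* Let $Sz\in\mathbf V$ solve the Stokes problem with force $z\mathbf e$, and put $Bz=Sz\cdot\mathbf e$. Then $(Bz,z')=(\nabla Sz,\nabla Sz')$. Notice that $S1=Sx_3=0$. Moreover, $Sz=0$ means that $z\mathbf e$ is a gradient, which implies $\partial_1z=\partial_2z=0$.

Put $u_*=\alpha h$, $K=K_{u_*}$, and $P=P_{u_*}$. Let $D$ be the operator $-\Delta$ with the condition $\partial_nz+hz=0$. Then $K=(\alpha D+\kappa)^{-1}$. Define
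$$\mathcal A_t=tD+4(1-t)\kappa(I-\kappa K),\quad 0\le t\le1,\qquad \mathcal A=(a+b)\mathcal A_{a/(a+b)}.$$
By the spectral theorem, the operators $\mathcal A_t$ are uniformly positive definite, and $\mathcal A_t^{-1}$ is strongly continuous in $L^2$ with respect to $t\in[0,1]$.

*Step 1: a boundary source that moves the fluid.* Let $\Gamma'=\{x\in\Gamma:n_3>1/2\}$. For bounded $r$ vanishing outside $\Gamma'$, the function $z=\mathcal A_t^{-1}Pr$ satisfies
$$\big[t(-\alpha\Delta+\kappa)+4(1-t)\kappa\alpha\big]\Delta z=0\quad\text{in }\Omega .$$
Solutions of this elliptic equation are analytic. Those with $\partial_1z=\partial_2z=0$ locally solve an ordinary differential equation of order at most four, so they form a space of dimension at most four. The map $r\mapsto z$ is injective on an infinite-dimensional space. Hence $Sz\ne0$ for some $r$.

Passing to $r^+$ or $r^-$ and rescaling, one may assume $0\le r\le1/(2h)$. The same $r$ serves for nearby $t$. By the compactness of $[0,1]$, for each $t$ such an $r$ can be chosen so that
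$$0<(Pr,z)\le C\|\nabla Sz\|_2^2,\tag{20}$$
with $C$ independent of $t$. Fix this $r$ for $t=a/(a+b)$.

*Step 2: a response that is not positive.* The operator $T=\mathcal A^{-1}B$ is compact, self-adjoint, and nonnegative in $H^1$ with the energy scalar product of $\mathcal A$. Let $1/R_*$ be its largest eigenvalue for which the projection $z_*$ of $z_0=\mathcal A^{-1}Pr$ onto the eigenspace is nonzero. This eigenvalue is at least the Rayleigh quotient $\|\nabla Sz_0\|_2^2/(Pr,z_0)$. By (20), $R_*\le C(a+b)$.

For $R<R_*$ close to $R_*$, the operator $\mathcal A-RB$ is invertible, and $z_R=(\mathcal A-RB)^{-1}Pr$ satisfies
$$(1-R/R_*)\,z_R\to z_*\quad\text{as }R\uparrow R_* .$$
Since $B1=0$,
$$0=R_*(Bz_*,1)=(\mathcal Az_*,1)=ah\int_\Gamma z_*+4b\kappa\int_\Omega(1-\kappa K1)z_* .$$
Thus $z_*$ changes sign. Fix $R\in(0,R_*)$ such that $\mathcal A-RB$ is invertible and $z_R$ is negative somewhere.

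*Step 3: the nonlinear problem.* Choose the origin so that $\min_{\overline\Omega}x_3=1/h$. Then $\tau:=-x_3-n_3/h\le0$ on $\Gamma$. For small $\delta>0$, put
$$\theta_b=1+\delta\tau,\qquad\gamma=R/\delta,\qquad u_1=u_*-\delta,\qquad u_2=u_*+\delta .$$
Then $\gamma\omega=R\|\tau\|_{C^3}\le C^*(a+b)$.

Substitute $\theta=1+\delta\vartheta$ and $\varphi=1+4\delta\phi$. The function $\sigma_\delta(s)=((1+\delta s)^4-1)/(4\delta)$ is a polynomial in $\delta,s$ with $\sigma_0(s)=s$. The system (1)–(4) becomes $\mathbf v=RS\vartheta$ and

$$\begin{gathered}-a\Delta\vartheta+RS\vartheta\cdot\nabla\vartheta+4b\kappa(\sigma_\delta(\vartheta)-\phi)=0,\qquad\partial_n\vartheta+h(\vartheta-\tau)=0,\\ \phi=\kappa K\sigma_\delta(\vartheta)+P(u_*\sigma_\delta(\tau)+\rho),\end{gathered}\tag{21}$$

where $\rho=(u_*-u)g$ and $g=\phi|_\Gamma-\sigma_\delta(\tau)$.

First regard $\rho\in L^\infty(\Gamma)$ as a free parameter. For $\delta=0$ and $\rho=0$, the system (21) has the solution $\vartheta=\phi=-x_3$, and its linearization there is $\mathcal A-RB$. The implicit function theorem gives smooth maps $\vartheta(\delta,\rho)\in H^2$ and $g(\delta,\rho)\in L^\infty(\Gamma)$ near $(0,0)$, with
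$$\partial_\rho\vartheta(0,0)=4b\kappa(\mathcal A-RB)^{-1}P,\qquad g(0,0)=n_3/h .$$

Here $H(s)=u_*s+\delta|s|$. A solution of $\hat\rho=-\delta|g(\delta,\hat\rho)|$ therefore gives a feedback state. Define $w=1-hr/n_3$ on $\Gamma'$ and $w=\operatorname{sgn}n_3$ elsewhere. The control $u=u_*+\delta w$ is admissible, and a solution of $\rho=-\delta w\,g(\delta,\rho)$ gives a state for it.

For small $\delta$, both equations are solvable by the contraction principle, and
$$\hat\rho=-\delta|n_3|/h+O(\delta^2),\qquad\rho=\hat\rho+\delta r+O(\delta^2).$$
Consequently, uniformly in $\Omega$,
$$\vartheta(\delta,\rho)-\vartheta(\delta,\hat\rho)=4b\kappa\delta\,z_R+O(\delta^2).$$
For small $\delta$, this difference is negative somewhere. A feedback state is thus not pointwise minimal, and Theorem 2 excludes strong minimizing controls. ∎

Both states in this proof belong to one smooth family of nondegenerate solutions. The failure is not caused by a jump between different flow regimes.

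## 7 Comparison principle for unsteady creeping flows

Let $\lambda=0$, and add $\partial_t\theta$ to the left-hand side of (1). The control is now either a measurable function with $u(\cdot,t)\in U_{ad}$ or is defined by (5). Initial temperatures $\theta_0$ are measurable and take values in $[m,1]$.

In both cases, there is a unique global weak solution with values in $[\mu,1]$, where $\mu=\min(\min\theta_b,\inf\theta_0)$. To see this, replace $\theta$ by its truncation to $[\mu,1]$ in (2), in (3), and in the term $\theta^4$ of (1). Then $\varphi$ and $\mathbf v$ are bounded Lipschitz functions of $\theta\in L^2$ with values in $L^\infty$, and $\mu^4\le\varphi\le1$. The contraction principle in $C([0,t_0];L^2)\cap L^2(0,t_0;H^1)$ and the energy estimate give a unique global solution. Testing with $(\theta-1)^+$ and $(\mu-\theta)^+$ shows that the truncation is inactive.

**Theorem 7.** *Let $\hat\theta_0\in C^2(\overline\Omega)$ take values in $[m,1]$ and satisfy the first condition in (4). Let $\{\hat\theta,\hat\varphi,\hat{\mathbf v}\}$ be the solution that starts from $\hat\theta_0$ and obeys (5). Put $\omega_0=\omega+\|1-\hat\theta_0\|_{C^1}$.*

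*(a) There is a structural $c_2>0$ such that, if $\gamma\omega_0+\|\mathbf f\|_4\le c_2b$, then for every control and every $\theta_0$,*
$$\|(\hat\theta-\theta)^+(t)\|_1\le e^{-cbt}\,\|(\hat\theta_0-\theta_0)^+\|_1,\qquad t\ge0.$$
*In particular, $\theta_0\ge\hat\theta_0$ implies $\theta\ge\hat\theta$ and $\varphi\ge\hat\varphi$ in $\Omega\times(0,\infty)$.*

*(b) Let $\hat\theta_0$ be, in addition, smooth, nonconstant, and less than $1$. There are $\theta_0\ge\hat\theta_0$, $x_0\in\Omega$, and $C_0=C_0(\Omega,\kappa,\hat\theta_0)$ with the following property. If $a>0$, $b\ge0$, and $\gamma>C_0b$, then the feedback solution starting from $\theta_0$ satisfies $\theta(x_0,t)<\hat\theta(x_0,t)$ for all small $t>0$.*

*Proof.* (a) By parabolic $L^p$ theory [14], $\hat\theta$ and $\nabla\hat\theta$ are Hölder continuous up to $t=0$. The functions $\hat\varphi$ and $\hat{\mathbf v}$ are bounded in $C^{1,1/4}(\overline\Omega)$ and Hölder continuous in time with values in $L^\infty$. By interpolation, their gradients are Hölder continuous in $(x,t)$. Schauder theory then shows that, for $t>0$, $\hat\theta$ is of class $C^{2,1}$ up to $\Gamma$, and $\nabla\hat\theta$ is of class $C^{2,1}$ inside $\Omega$.

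Moreover, $\|\hat{\mathbf v}\|_{C^1}\le C(\gamma\omega_0+\|\mathbf f\|_4)\le c_0b$. The proof of Lemma 3 therefore applies on each finite time interval, with $\partial_t+\mathcal M$ in place of $\mathcal M$ and $\omega_0$ in place of $\omega$. The only new case is a maximum at $t=0$, where $W\le C\omega_0^2$. Hence $|\nabla\hat\theta|\le C\omega_0$.

With $k$ and $r$ from (11), the difference $z=\theta-\hat\theta$ satisfies
$$\partial_tz+\mathcal Lz=Qz+b\kappa P_ur,\qquad Qg:=b\kappa^2K_u(kg)-\gamma\nabla\hat\theta\cdot Sg .$$
The Green matrix of the Stokes problem obeys $|\mathcal G(x,y)|\le C/|x-y|$ (see [15, Chapter 3]). Thus $|Sg|\le C\,\mathcal Ig$ for bounded $g\ge0$. By Lemma 1(b), the radiation kernel has a singularity of the same order, so that
$$Qg\ge(cb-C\gamma\omega_0)\,\mathcal Ig\ge0$$
if $c_2$ is small. Since $\nabla\hat\theta\cdot Sg$ has zero mean, one also has $\int Qg\le qb\kappa\int kg$.

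It follows that $\partial_tz+\mathcal Lz\ge-Q(z^-)$. Test this inequality with $\min(z^-/\varepsilon,1)$ and let $\varepsilon\to0$. The convective term vanishes, and the diffusion and boundary terms have the favorable sign. In the sense of distributions,
$$\frac d{dt}\int z^-+b\kappa\int kz^-\le\int Q(z^-)\le qb\kappa\int kz^- .$$
As $k\ge m^3$, Gronwall's inequality proves the estimate. If $z\ge0$, then $\varphi-\hat\varphi=\kappa K_u(kz)+P_ur\ge0$.

(b) Choose $y\in\Omega$ with $\nabla\hat\theta_0(y)\ne0$. The function $x\mapsto\nabla\hat\theta_0(x)\cdot\mathcal G(x,y)\mathbf e$ has zero mean. Near $y$,
$$\mathcal G(x,y)\mathbf e=\frac{\mathbf e+s_3\mathbf s}{8\pi|x-y|}+O(1),\qquad\mathbf s=\frac{x-y}{|x-y|},$$
and the vectors $\mathbf e+s_3\mathbf s$ span $\mathbb R^3$. The function is therefore not identically zero, so it is positive at some $x_0\ne y$.

Let $z_0\ge0$ be a small smooth bump supported near $y$, away from $x_0$ and $\Gamma$, such that $\varepsilon_0:=\nabla\hat\theta_0(x_0)\cdot Sz_0(x_0)>0$. Put $\theta_0=\hat\theta_0+z_0\le1$. By interior Schauder estimates, $\partial_tz$ is continuous up to $(x_0,0)$. Since $z_0$ vanishes near $x_0$,
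$$\partial_tz(x_0,0)=b\kappa(\varphi-\hat\varphi)(x_0,0)-\gamma\varepsilon_0\le b\kappa-\gamma\varepsilon_0 .$$
The assertion follows with $C_0=\kappa/\varepsilon_0$. ∎

For $\theta_0=\hat\theta_0$, part (a) says that the law (5) is strong minimizing among all time-dependent controls. For $u_1=u_2$, it is a comparison principle for the uncontrolled system. Part (b) with $b=0$ shows that, without radiation, any nonzero buoyancy destroys this principle.

## 8 Conclusion

Strong optimal controls do not require a prescribed flow. When radiation dominates and the limiting flow problem is nondegenerate, global minimization of any monotone functional over the coupled Navier–Stokes system reduces to comparing finitely many feedback states. For slow flows, one state suffices, and the range in which this is guaranteed is governed by $\gamma\omega/(a+b)$ rather than by the classical Rayleigh number.

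The constants have not been evaluated numerically. Domains with edges or through-flow, degenerate limiting flows, and unsteady flows with inertia are not covered and remain to be studied.
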